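# Bundle-level acceleration with smoothness on a single sphere: optimal methods and lower complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lan, Ouyang and Zhang showed that bundle-level methods for unconstrained convex optimization attain the optimal rate when the objective is Hölder smooth only on the ball of radius $4D^*$ about the initial point, where $D^*$ is the distance to the nearest minimizer. We study how far this region can be shrunk while keeping dimension-independent Euclidean bounds. The answer is governed by the sphere $S$ whose diameter joins the initial point to that minimizer. We state the results here for Lipschitz gradients and relative accuracy $\epsilon$; the proofs cover every Hölder exponent in $(0,1]$. If the usual quadratic upper bound holds between points of an inner shell of $S$ of relative width $\delta\ge\sqrt\epsilon$, the oracle complexity is $\Theta((\delta\epsilon)^{-1/2})$. If the tangent quadratic is assumed to be a global majorant only at the points of $S$, the complexity is $\Theta(\epsilon^{-3/4})$. If it is a global majorant at every point outside one ball of fixed, arbitrarily small radius, centered on $S$ and avoiding the minimizer, the complexity is $\Theta(1/\epsilon)$. The upper bounds are deterministic and use the parameters of the class. The lower bounds hold for all randomized methods in sufficiently high dimension.

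## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose that the problem
$$f^*:=\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$
has a solution. For an initial point $\bar x$, let $x^*$ be the solution nearest to $\bar x$ in the Euclidean norm, and let $D^*:=\|\bar x-x^*\|$. Fix $M>0$ and $\rho\in(0,1]$, and write $p:=1+\rho$. The regularity of $f$ is measured by the inequality
$$f(y)-f(x)-\langle g,y-x\rangle\le \frac Mp\|y-x\|^{p},\qquad \forall g\in\partial f(x). \tag{1.2}$$
We call $f$ *smooth on* a set $\Omega$ if (1.2) holds for all $x,y\in\Omega$. We call it *smooth at* a point $x$ if (1.2) holds for that $x$ and all $y\in\mathbb R^n$.

Given a bound $R\ge D^*$, an *$\epsilon$-solution* is a point with $f(x)-f^*\le\epsilon MR^p$. An oracle call returns $f(x)$ and a subgradient $f'(x)$. The *complexity* of a class is the least number of calls with which some method, in every dimension and for every $f$ in the class, makes its last call at an $\epsilon$-solution with probability at least $1/2$. Calls may be made anywhere in $\mathbb R^n$.

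Our goal is to determine where (1.2) has to hold for acceleration to be possible. We first recall what is known.

### 1.1. Accelerated methods under local smoothness

For functions that are smooth on $\mathbb R^n$, the optimal order of complexity is $\epsilon^{-2/(1+3\rho)}$ [6, 11]. Lan [8] attained it by accelerating the level method of Lemaréchal, Nemirovskii and Nesterov [9] on compact sets. Chen, Lan, Ouyang and Zhang [3] treated (1.1) with their fast accelerated prox-level (FAPL) method and an expansion scheme. They pointed out that their analysis needs smoothness only on $B(\bar x,4D^*)$.

Later local results also use balls. Lu and Mei [10] use a ball about $x^*$ determined by the initial data. Ren, Xu and Deng [13] obtain the optimal rate up to logarithms from smoothness on $B(x^*,3D^*)$.

A smaller ball occurs naturally in level methods. Define
$$d(x):=\frac{D^*}2-\Big\|x-\frac{\bar x+x^*}2\Big\|,\qquad \mathcal B:=\{d\ge0\},\qquad S:=\{d=0\}. \tag{1.3}$$
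Thus $\mathcal B$ is the ball with diameter $[\bar x,x^*]$, $S$ is its boundary, and $d(x)$ is the *depth* of $x$ in $\mathcal B$. The projection of $\bar x$ onto any closed convex set containing $x^*$ lies in $\mathcal B$. This is the geometry of Haugazeau's method [7], and Bello Cruz and de Oliveira [1] used it to confine the iterates of a nonsmooth level method.

### 1.2. Smoothness at the minimizer alone

If $f$ is only assumed smooth at $x^*$, the normalized subgradient method needs $\mathcal O(\epsilon^{-2/p})$ calls [5, 12]. For $\rho=1$, Goujaud, Taylor and Dieuleveut [4] proved that this unaccelerated order is optimal. Their example is a multiple of $\|x-x^*\|_\infty^2$, whose kinks occur at every distance from $x^*$. We know of no published result that locates the boundary between this case and those of Subsection 1.1.

### 1.3. Contribution of this paper

For $\delta\in[0,1]$ let $S_\delta:=\{x:0\le d(x)\le\delta R\}$, so that $S_0=S$. Among convex functions with $D^*\le R$, define two classes:

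- $\mathcal G(\delta)$ consists of those that are smooth on $S_\delta$. This is the assumption of [3], with a shell in place of $B(\bar x,4D^*)$.
- $\mathcal F(\delta)\subseteq\mathcal G(\delta)$ consists of those that are smooth at every point of $S_\delta$.

The shell depends on $x^*$, so a method does not know where it is.

Firstly, we give a level method with at most three cuts per subproblem that finds an $\epsilon$-solution in $\mathcal O(N(\epsilon,\delta))$ calls, where
$$N(\epsilon,\delta):=\Big(\epsilon\,\max\{\delta,\epsilon^{1/p}\}^{\rho}\Big)^{-\frac2{1+3\rho}}. \tag{1.4}$$
This holds on $\mathcal F(\delta)$ for every $\delta$, and on $\mathcal G(\delta)$ for $\delta\ge\epsilon^{1/p}$. Hence a shell of any fixed width gives the fully accelerated order. The method uses $R,\delta,M,\rho$, but not $f^*$. For $\delta>0$, a variant dispenses with $M$ and $\rho$ at a logarithmic cost.

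The main observation is that a violation of (1.2) proves that the current point is deep inside $\mathcal B$, so that it can safely be moved away from $\bar x$. Treating a failure of acceleration as a certificate is an idea of Carmon, Duchi, Hinder and Sidford [2], who used it to detect nonconvexity.

Secondly, we prove that (1.4) is optimal up to an absolute constant. This remains true for randomized methods that know $f^*$ and $D^*$, and for functions that are also smooth at every point of $B(\bar x,4D^*)\setminus\mathcal B$. For $\rho=1$ and $\delta=0$, the optimal error after $T$ calls is therefore of order $T^{-4/3}$.

Thirdly, we show that no part of $S$ can be spared. Functions that are smooth at every point outside one small ball centered on $S$ can still require $\Omega(\epsilon^{-2/p})$ calls. This gives a dichotomy for closed regions that contain $x^*$, scale with $D^*$, and are rotationally symmetric about the line through $\bar x$ and $x^*$. Smoothness at the points of such a region improves on the unaccelerated order if and only if the region contains $S$.

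The lower bounds use three standard devices: maxima of affine functions [11], their local smoothing [6], and random orthonormal frames [15]. The new task is to control where the kinks lie.

### 1.4. Organization of the paper

Section 2 presents the method and its analysis. Section 3 proves the matching lower bound. Section 4 treats regions that miss part of the sphere, and Section 5 lists what remains open.

## 2. A level method for functions that are smooth near the sphere

In this section we translate and rescale so that $\bar x=0$ and $M=R=1$. Every point of $\mathcal B$ then has norm at most $1$. Write
$$h(y,z):=f(y)+\langle f'(y),z-y\rangle,\qquad H(z):=\{x:\langle z,x-z\rangle\ge0\}.$$
We will use the elementary facts
$$z\in\mathcal B\iff x^*\in H(z),\qquad\quad x\in H(z)\implies\|x\|^2\ge\|z\|^2+\|x-z\|^2. \tag{2.1}$$
The *push* of $z$ by $\tau\ge0$ is $\pi(z,\tau):=z+\tau z/\|z\|$, where $z/\|z\|$ is read as a fixed unit vector if $z=0$. The function $d$ is concave and $1$-Lipschitz, and
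$$\|\pi(z,\tau)\|=\|z\|+\tau,\qquad\quad d(z)\ge\tau\implies\pi(z,\tau)\in\mathcal B. \tag{2.2}$$

### 2.1. The gap reduction procedure

The procedure takes a level $l$, a tolerance $\epsilon>0$, a budget parameter $N>0$, a width $w\in(0,1]$, and one of two rules.

**Procedure 1** (gap reduction with pushes).

0. Set $m=\lceil wN\rceil$, $K=m\epsilon$, $s=1/(32\sqrt N)$ and $u=x=0$, and evaluate $f(0)$. Terminate with *success* as soon as any evaluated point has value at most $l+\epsilon$. Terminate with *failure* if a subproblem is infeasible, or once more than $1100(N+1/w)$ iterations have been completed.

1. Set $t=K/(f(u)-l)$, $\alpha=1/(1+t)$, and
$$x'=\operatorname{argmin}\{\|z\|:z\in H(x)\cap H(u)\},\qquad y=(1-\alpha)u+\alpha x'.$$

2. Set
$$x^+=\operatorname{argmin}\{\|z\|:z\in H(x')\cap H(u),\ h(y,z)\le l\}.$$
If $\|x^+-x'\|>s$, set $u^+=u$ and go to step 4.

3. Set $v=(1-\alpha)u+\alpha x^+$ and $\theta=(f(v)-h(y,v))/(K\alpha^2)$. If $\theta\le1/2$, set $u^+=v$. Otherwise apply the chosen rule.
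   - *Rule A.* Set $u^+=\pi((y+v)/2,\,w/2)$.
   - *Rule B.* If $f(\pi(v,w))-l>8(f(v)-l)$, set $u^+=\pi(v,w)$. If not, set $u^+=\pi(v,\tau)$ with $\tau=\frac w{16}\min\{1,\theta/m\}$.

4. Evaluate $f(u^+)$, replace $(u,x)$ by $(u^+,x^+)$, and go to step 1.

The points $y,x^+,v$ play the roles of the three sequences of the FAPL procedure in [3]. There are three main changes. The cut $H(u)$ makes $\|u\|$ nondecreasing. The weight $\alpha$ is computed from the current gap, so that a small push loses little of the accumulated progress. Finally, a large linearization error triggers a push.

Call an iteration *long* if $\|x^+-x'\|>s$, and *short* otherwise. We analyze the procedure under the conditions
$$f^*\le l\le f^*+2\epsilon,\qquad N\ge(\epsilon w^\rho)^{-2/(1+3\rho)}, \tag{2.3}$$
together with one of the following:

- **(A)** Rule A is used and $f\in\mathcal G(w)$.
- **(B)** Rule B is used, $f\in\mathcal F(0)$, $w=\epsilon^{1/p}$ and $N\le w^{-2}$.

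Before termination we have $0<t<m$, and hence $\alpha\ge1/(2m)$. Moreover, (2.3) gives $\epsilon m^\rho\ge\epsilon w^\rho N^\rho\ge N^{-p/2}$. Therefore
$$32s^p\le\epsilon m^\rho,\qquad \frac{(\alpha s)^p}{K\alpha^2}\le\frac{2s^p}{\epsilon m^\rho}\le\frac1{16}. \tag{2.4}$$

The first lemma shows that smoothness at the points of $S$ limits the irregularity of $f$ at small depth.

**Lemma 2.1.** *Let $f\in\mathcal F(0)$ and $v\in\mathcal B$.*

*a) For every $y$, we have $f(v)-h(y,v)\le4\|v-y\|\,(\|v-y\|+d(v))^\rho$.*

*b) If $d(v)\le w$ and $\|z-v\|\le w$, then $f(z)\le2f(v)-f^*+4w^p$.*

*Proof.* Choose $\zeta\in S$ with $\|v-\zeta\|=d(v)$, and let $g_0=f'(\zeta)$. The convex function $\varphi(z):=f(z)-h(\zeta,z)$ satisfies $0\le\varphi(z)\le\|z-\zeta\|^p/p$. Note that $2^p/p\le2$.

For a), assume $y\ne v$ and put $r=\|v-y\|+d(v)$. If $z\in B(\zeta,r)$ and $0\ne g\in\partial\varphi(z)$, then
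$$r\|g\|\le\varphi(z+rg/\|g\|)\le2r^p.$$
Thus $f'(v)$ and $f'(y)$ are both within $2r^\rho$ of $g_0$. The claim follows from $f(v)-h(y,v)\le\langle f'(v)-f'(y),v-y\rangle$.

For b), convexity gives $f(\zeta)\le f(v)+w\|g_0\|$. A step of length $2w$ from $\zeta$ in the direction $-g_0$ gives $f^*\le f(\zeta)-2w\|g_0\|+2w^p$. Hence $w\|g_0\|\le f(v)-f^*+2w^p$. Since $\|z-\zeta\|\le2w$,
$$f(z)\le h(\zeta,z)+2w^p\le f(v)+\langle g_0,z-v\rangle+2w^p\le2f(v)-f^*+4w^p.\qquad\square$$

The next lemma shows that a push never leaves the unknown ball $\mathcal B$.

**Lemma 2.2.** *Assume (2.3) and either (A) or (B). Then all subproblems are feasible, and all the points $u,x,x',y,v$ lie in $\mathcal B$. In each iteration $\|u^+\|\ge\|u\|$, and if $u^+$ is obtained by a push of length $\tau$, then $\|u^+\|\ge\|u\|+\tau$.*

*Proof.* Suppose that $u,x\in\mathcal B$, as is true initially. By (2.1), $x^*$ is feasible for the subproblem in step 1. The optimality condition of that subproblem gives $x^*\in H(x')$, that is, $x'\in\mathcal B$. Since $h(y,x^*)\le f^*\le l$, the same argument gives $x^+\in\mathcal B$.

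The points $u,x',x^+$ lie in the convex set $\mathcal B\cap H(u)$. So do $y$, $v$ and their midpoint, whose norms are therefore at least $\|u\|$. With (2.2), this proves the statements about $\|u^+\|$.

It remains to show that $u^+\in\mathcal B$ in a short iteration with $\theta>1/2$. In such an iteration $\|v-y\|\le\alpha s$.

Consider case (A). If both $y$ and $v$ were in $S_w$, then (1.2) and (2.4) would give $\theta\le1/16$. So one of them has depth greater than $w$, and the other has nonnegative depth. By concavity $d((y+v)/2)>w/2$, and (2.2) applies.

Consider case (B). If $d(v)\le w$, then Lemma 2.1b), (2.3) and $f(v)-l>\epsilon$ give
$$f(\pi(v,w))-l\le2(f(v)-l)+6\epsilon\le8(f(v)-l).$$
So the push of length $w$ is chosen only when $d(v)>w$, and it stays in $\mathcal B$. For the other push, Lemma 2.1a) and (2.4) give
$$\theta\le\frac{4(\alpha s)^p+4\alpha s\,d(v)^\rho}{K\alpha^2}\le\frac14+\frac{8s\,d(v)^\rho}{\epsilon}\le\frac14+\frac14\Big(\frac{m\,d(v)}s\Big)^\rho.$$
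Thus $(m\,d(v)/s)^\rho\ge4\theta-1>2\theta>1$. Since $\rho\le1$ and $s\ge w/32$, we obtain
$$d(v)\ge\frac{2\theta s}m\ge\frac{\theta w}{16m}\ge\tau,$$
and (2.2) applies again. $\square$

We can now count the iterations.

**Proposition 2.3.** *Procedure 1 always makes $\mathcal O(N+1/w)$ oracle calls. Under (2.3) and either (A) or (B), it terminates with success.*

*Proof.* An iteration makes at most four calls, which proves the first statement. For the second, by Lemma 2.2 it suffices to show that the iteration limit is never reached.

By (2.1), $\|x^+\|^2\ge\|x\|^2+\|x^+-x'\|^2$ in every iteration. Hence there are at most $s^{-2}=1024N$ long iterations. They change neither $u$ nor $t$.

Put $t^+:=K/(f(u^+)-l)$. We claim that every completed short iteration satisfies
$$t^+\ge t+\frac12-\frac{32m}w\big(\|u^+\|-\|u\|\big). \tag{2.5}$$
Since $h(y,u)\le f(u)$ and $h(y,x^+)\le l$,
$$f(v)-l\le(1-\alpha)\frac Kt+\theta K\alpha^2=K\alpha(1+\theta\alpha).$$
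Therefore $t_v:=K/(f(v)-l)$ satisfies
$$m>t_v\ge\frac{1-\theta\alpha}{\alpha}=t+1-\theta.$$
There are three cases.

- If $\theta\le1/2$, then $t^+=t_v$, and (2.5) holds.
- If a push of length at least $w/16$ is made, the right side of (2.5) is at most $m+\frac12-2m<0$, and (2.5) holds.
- Otherwise Rule B pushes by $\tau=\theta w/(16m)$, and $f(\pi(v,w))-l\le8(f(v)-l)$. Convexity along the push gives $f(u^+)-l\le(1+\frac\theta{2m})(f(v)-l)$. Hence $t^+\ge t_v-\theta/2\ge t+1-3\theta/2$. Since $32m\tau/w=2\theta$, (2.5) follows.

Sum (2.5), using $0<t<m$ and $\|u\|\le1$. The number of completed short iterations is at most
$$2m+\frac{64m}w\le66\Big(N+\frac1w\Big).$$
Together with the long iterations, this is below the limit. $\square$

### 2.2. The method and its complexity

As in [3, 8], the method runs in phases, each of which reduces the gap between two bounds on $f^*$ by a constant factor. Applying (1.2) to $x^*,0\in S$ with $g=0$ shows that $f^*\ge f(0)-1$.

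**Algorithm 2.** The input is $\epsilon\in(0,1]$ and $\delta\in[0,1]$.

0. Set $\mathrm{ub}=f(0)$ and $\mathrm{lb}=f(0)-1$.
1. If $\mathrm{ub}-\mathrm{lb}\le\epsilon$, output the best point evaluated. Otherwise set $l=(\mathrm{ub}+\mathrm{lb})/2$ and $\epsilon'=(\mathrm{ub}-\mathrm{lb})/4$.
2. If $\delta\ge\epsilon^{1/p}$, take Rule A and $w=\delta$. Otherwise take Rule B and $w=(\epsilon')^{1/p}$. Run Procedure 1 with level $l$, tolerance $\epsilon'$ and $N=(\epsilon'w^\rho)^{-2/(1+3\rho)}$.
3. On success set $\mathrm{ub}=l+\epsilon'$, and on failure set $\mathrm{lb}=l$. Go to step 1.

**Theorem 2.4.** *Suppose that $f\in\mathcal F(\delta)$, or that $f\in\mathcal G(\delta)$ and $\delta\ge\epsilon^{1/p}$. Then Algorithm 2 finds an $\epsilon$-solution in $\mathcal O(N(\epsilon,\delta))$ oracle calls, with an absolute implied constant.*

*Proof.* Under Rule B we have $N=w^{-(2+4\rho)/(1+3\rho)}\in[w^{-1},w^{-2}]$. So (A) or (B) holds in every phase. If $\mathrm{lb}\le f^*\le l$, then (2.3) holds with tolerance $\epsilon'$, and the procedure succeeds. Failure therefore implies $l<f^*$. By induction, $\mathrm{lb}\le f^*$ throughout, and the best value found is at most $\mathrm{ub}$. Thus the output is an $\epsilon$-solution.

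Each phase multiplies $\epsilon'$ by at most $3/4$, and $\epsilon'>\epsilon/4$ in every phase. Under either rule, $N$ is proportional to a power of $\epsilon'$ with exponent in $[-2,-1/2]$. Hence the values of $N$ sum to $\mathcal O(N(\epsilon,\delta))$.

It remains to sum the terms $1/w$. Under Rule B each is at most $N$. Under Rule A their sum is $\mathcal O(\delta^{-1}\log(2/\epsilon))$. This is $\mathcal O(N(\epsilon,\delta))$, because $\delta\ge\epsilon^{1/p}$ gives
$$\delta N(\epsilon,\delta)=(\delta^{p/2}/\epsilon)^{2/(1+3\rho)}\ge\epsilon^{-1/4}.\qquad\square$$

With Rule A, Procedure 1 involves neither $M$ nor $\rho$. This yields a variant that needs no smoothness constants, in the spirit of [3].

**Corollary 2.5.** *Given only $R$, $\delta\in(0,1]$ and $N\ge\max\{2,1/\delta\}$, one can find in $\mathcal O(N\log N)$ calls a point whose error is at most $4MR^p\delta^{-\rho}N^{-(1+3\rho)/2}$, for every pair $(M,\rho)$ for which $f\in\mathcal G(\delta)$.*

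*Proof.* Normalize $R=1$. Start from $\mathrm{ub}=f(0)$ and $\mathrm{lb}=f(0)-\|g\|$, where $g=f'(0)$, and stop if $g=0$. Run $\lceil2\log_{4/3}N\rceil$ phases with Rule A, $w=\delta$ and the given $N$, and output the best point. The iterates do not change if $f$ is multiplied by a positive constant, so we may assume $M=1$. We may also assume $D^*>0$.

For $y\in S$, two uses of (1.2) give
$$f^*\le f(0)+\langle g,y\rangle+(D^*)^p\le f^*+\langle g,y\rangle+2(D^*)^p.$$
Take $y=\frac12(x^*-D^*g/\|g\|)$ and use $\langle g,x^*\rangle\le0$. This shows that the initial gap $\|g\|$ is at most $4$.

Let $\epsilon_*=\delta^{-\rho}N^{-(1+3\rho)/2}\ge N^{-2}$. By Proposition 2.3, the bounds stay valid through all phases with $\epsilon'\ge\epsilon_*$. If some phase has $\epsilon'<\epsilon_*$, the error is already below $4\epsilon_*$ at the start of the first such phase. Otherwise the final gap is at most $4N^{-2}\le4\epsilon_*$. $\square$

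## 3. A matching lower complexity bound

In Sections 3 and 4 the oracle returns the subgradient of least norm. The only property we use is that its answer is determined by $f$ near the query.

### 3.1. Two standard tools

The first tool is the random frame argument; see [15]. Fix $T\ge1$, $\xi>0$ and $n\ge T+4(T+1)^2/\xi^2$, with $n\ge T+2$. Let $e_0$ be a fixed unit vector, and let $e_1,\dots,e_{T+1}$ be a uniformly random orthonormal frame orthogonal to $e_0$. Define the open sets
$$O_k:=\{x:|\langle e_j,x\rangle|<\xi(1+\|x\|)\ \text{ for } k\le j\le T+1\},\qquad O_1\subseteq\dots\subseteq O_T.$$

**Lemma 3.1.** *Let $F$ be a convex function determined by the frame. Suppose that for each $k\le T$ it agrees on $O_k$ with a convex function $F^k$ determined by $e_1,\dots,e_k$. Then for every randomized method there is a frame for which the $T$-th query on $F$ lies in $O_T$ with probability at least $3/4$.*

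*Proof.* Fix the random seed of the method, and consider the run in which the $k$-th query $x_k$ is answered using $F^k$. Then $x_k$ is determined by $e_1,\dots,e_{k-1}$. Given these vectors, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Markov's inequality,
$$\Pr\{|\langle e_j,x_k\rangle|\ge\xi(1+\|x_k\|)\}\le\frac1{\xi^2(n-T)}.$$
There are at most $(T+1)^2$ pairs $(j,k)$. So with probability at least $3/4$, we have $x_k\in O_k$ for all $k\le T$. On this event the run coincides with the run on $F$, by induction on $k$. Averaging over the seed gives the required frame. $\square$

Say that a convex function $F$ has *constant $L$ at $x$* if, for some $g$,
$$F(y)\le F(x)+\langle g,y-x\rangle+L\|y-x\|^p,\qquad\forall y.$$
Since $p>1$, this forces $\partial F(x)=\{g\}$. Then $F/(2L)$ is smooth at $x$ with $M=1$.

**Lemma 3.2.** *For a nonempty closed convex set $C$, the function $\operatorname{dist}(\cdot,C)^p$ has constant $4$ at every point.*

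*Proof.* Let $J(x)=\|x\|^{\rho-1}x$, with $J(0)=0$. If $x\ne y$ and $\|x\|\ge\|y\|$, then
$$\|J(x)-J(y)\|\le\|x\|^{\rho-1}\|x-y\|+\|y\|^\rho-\|x\|^{\rho-1}\|y\|\le2\|x\|^{\rho-1}\|x-y\|\le4\|x-y\|^\rho.$$
The last step uses $\|x\|\ge\|x-y\|/2$. Integrating the gradient $pJ$ proves the claim for $\|\cdot\|^p$. In general, if $z$ is the projection of $x$ onto $C$, then $\operatorname{dist}(\cdot,C)^p\le\|\cdot-z\|^p$, with equality at $x$. $\square$

### 3.2. The hard function

We inscribe a cube in $\mathcal B$ with $\bar x$ and $x^*$ as opposite vertices. Its vertices lie on $S$, whereas points with many intermediate coordinates are deep. A smooth function $W$ will force every point of small value to lie near the cube and to have coordinates that change gradually. A nonsmooth function is then allowed to exceed $W$ only at deep points.

Fix $T\ge1$ and $\delta\in[0,1]$, take $\bar x=0$, and set
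$$\lambda=T^{-\frac{1+3\rho}{2+4\rho}},\qquad m=\min\big\{T,\lceil32T\max\{\delta,\lambda\}\rceil\big\},$$
$$a=T^{-1/2},\qquad\mu=\frac a{32m},\qquad\sigma=(a\mu^\rho)^{1/p},\qquad\xi=\frac{\sigma^2}{176T}.$$
We have $1\le\lambda T\le m\le33T\max\{\delta,\lambda\}$ and $\sigma^p=T^{-p/2}(32m)^{-\rho}$. Since $T^{-(1+3\rho)/2}=\lambda^{1+2\rho}$, it follows that
$$\sigma\le\min\{a,\lambda\},\qquad\sigma^p\ge\frac1{1056}\,T^{-\frac{1+3\rho}2}\max\{\delta,\lambda\}^{-\rho}. \tag{3.1}$$

Let $z_0(x)=0$ and $z_j(x)=1-\langle e_j,x\rangle/a$ for $1\le j\le T$. Define
$$P(x):=\max\Big\{0,\ \max_{0\le i<j\le T,\ j-i\le m}\Big[\Big(1-\frac{j-i}{2m}\Big)z_j(x)-z_i(x)\Big]\Big\},$$
$$P_\mu(x):=\min_y\Big\{aP(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
The function $aP$ is convex and $2$-Lipschitz. By the standard properties of the Moreau envelope:

- the minimum is attained in $B(x,2\mu)$;
- $aP-2\mu\le P_\mu\le aP$, and $P_\mu\ge0$ has the same zeros as $P$;
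- $\|\nabla P_\mu(x)-\nabla P_\mu(y)\|\le\min\{4,\|x-y\|/\mu\}\le4(\|x-y\|/\mu)^\rho$.

In particular, $\mu^\rho P_\mu$ has constant $4$ everywhere.

For $c\in[0,1]^T$ put $Vc=a\sum_jc_je_j$ and $r(c)=\sigma(2-\frac1T\sum_jc_j)\in[\sigma,2\sigma]$. Let
$$Q:=V[0,1]^T,\qquad C:=\bigcup_{c\in[0,1]^T}B(Vc,r(c)).$$
The set $C$ is compact, and it is convex because $r$ is affine. Finally, define
$$W:=\operatorname{dist}(\cdot,C)^p+\mu^\rho P_\mu,\qquad\Phi(x):=\max_{1\le j\le T}\Big(1-\frac j{8T}\Big)z_j(x)-\frac34,$$
$$F(x):=\max\Big\{W(x),\ \frac{\sigma^p}{64}\Phi(x),\ 20(\|x\|-5)_+^p\Big\}. \tag{3.2}$$
The function $F$ is convex and nonnegative. By Lemma 3.2, $W$ has constant $8$ everywhere.

We first locate the minimizer and the kinks.

**Lemma 3.3.** *We have $\min F=0$, and the minimizer nearest to $0$ is $x^*=a\sum_{j\le T}e_j$, so that $D^*=1$. Moreover, $F$ has constant $28$ at every $x$ with $\|x\|\le4$ and $d(x)\le\delta$.*

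*Proof.* All the $z_j$ vanish at $x^*$, and $x^*\in C$, so $F(x^*)=0$. Conversely, $F(x)=0$ implies $P(x)=0$. The terms with $j=i+1$ then give $z_j(x)\le0$ for all $j$, by induction. Thus $\langle e_j,x\rangle\ge a$ for all $j\le T$. Hence $\|x\|\ge1$, with equality only at $x^*$.

Let $Z:=\{W\le\sigma^p\Phi/64\}$. We claim that
$$y\in Z\implies\Phi(y)\le4\ \text{ and }\ d(y)\ge\delta+\sigma. \tag{3.3}$$
Take $y\in Z$ and put $t=\operatorname{dist}(y,C)/\sigma$. Then $\operatorname{dist}(y,Q)\le(t+2)\sigma$. Since $\sigma\le a$, every $z_j(y)$ is at most $t+3$, and so is $\Phi(y)$. Therefore $t^p\le(t+3)/64$, which forces $t\le1$. Consequently $\Phi(y)\le4$, $\operatorname{dist}(y,Q)\le3\sigma$ and $W(y)\le a\mu^\rho/16$. The last inequality gives
$$P(y)\le\frac1{16}+\frac{2\mu}a\le\frac18.$$

Since $\Phi(y)\ge0$, there is a first index $j$ with $z_j(y)\ge3/4$. For $\max\{0,j-m\}\le i<j$, the bound on $P$ gives
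$$\frac34>z_i(y)\ge\frac12\cdot\frac34-\frac18=\frac14.$$
As $z_0=0$, we must have $j>m$. So $m<T$, which implies $m\ge32T\max\{\delta,\lambda\}$. Also, at least $m$ of the numbers $z_i(y)$ lie in $[1/4,3/4]$.

Let $Vc$ be the projection of $y$ onto $Q$. Then $c_i$ is $1-z_i(y)$ clipped to $[0,1]$, and therefore
$$\Big\|Vc-\frac{x^*}2\Big\|^2=\frac1T\sum_i\Big(c_i-\frac12\Big)^2\le\frac14-\frac{3m}{16T}.$$
Hence $d(Vc)\ge3m/(16T)\ge6\max\{\delta,\lambda\}$. By (3.1),
$$d(y)\ge6\max\{\delta,\lambda\}-3\sigma\ge\delta+\sigma,$$
which proves (3.3).

Now let $\|x\|\le4$ and $d(x)\le\delta$. For $y\in Z$, (3.3) gives $\|y-x\|\ge\sigma$, and so $\sigma^p\Phi(y)/64\le\|y-x\|^p$. For every $y$ we have $(\|y\|-5)_+\le\|y-x\|$. It follows that
$$W(y)\le F(y)\le W(y)+20\|y-x\|^p,\qquad\forall y.$$
Thus $F(x)=W(x)$, and $F$ has constant $8+20$ at $x$. $\square$

We next check that each call reveals at most one vector of the frame.

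**Lemma 3.4.** *The function $F$ satisfies the hypothesis of Lemma 3.1, and $F\ge\sigma^p/1024$ on $O_T$.*

*Proof.* Define $F^k$ as in (3.2), keeping only the terms with $j\le k$ in $P$ and $\Phi$, and only the vectors $c$ supported on $\{1,\dots,k\}$ in $C$. It is convex and determined by $e_1,\dots,e_k$.

Suppose first that $\|x\|\ge10$. For both $F$ and $F^k$, the first two entries in (3.2) are at most $\|x\|^p+2\|x-x^*\|\le4\|x\|^p$. The third entry is at least $5\|x\|^p$. So $F(x)=F^k(x)\ge\sigma^p/1024$.

Now let $x\in O_k$ with $\|x\|<10$. For $k\le j\le T$ we have $|\langle e_j,x\rangle|\le11\xi$, and hence $|z_j(x)-1|\le1/(16T)$. We treat the three ingredients separately.

*The function $\Phi$.* Consecutive coefficients differ by $1/(8T)$, so each term with $j>k$ is at most the term with $j=k$. Also, the term with $j=T$ gives
$$\Phi(x)\ge\frac78\cdot\frac{15}{16}-\frac34\ge\frac1{16},$$
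which proves the lower bound on $F$.

*The function $P_\mu$.* For $y\in B(x,2\mu)$ and $j\ge k$, we have $|z_j(y)-1|\le1/(8m)$. Consider a term $(i,j)$ of $P(y)$ with $j>k$. If $i\ge k$, it is at most $\frac2{8m}-\frac1{2m}<0$. If $i<k$, it is at most the term $(i,k)$, whose coefficient is larger by at least $1/(2m)$. So $P$ equals its truncation on $B(x,2\mu)$, and their envelopes agree at $x$.

*The distance to $C$.* We have $\operatorname{dist}(x,C)=\min_c(\|x-Vc\|-r(c))_+$. Split $c=c'+c''$, where $c'$ is supported on $j\le k$ and $c''$ on $j>k$. Put $A=\|x-Vc'\|$. If $A\le r(c')$, then $c'$ gives the value $0$. Otherwise $A\ge\sigma$, and
$$\|x-Vc\|\ge\frac{\langle x-Vc,x-Vc'\rangle}A=A-\frac{\langle x,Vc''\rangle}A\ge A-\frac{11\xi a}\sigma\sum_jc''_j\ge A-\frac\sigma T\sum_jc''_j.$$
Thus $\|x-Vc\|-r(c)\ge A-r(c')$. In both cases $c'$ is at least as good as $c$.

It follows that $F(x)=F^k(x)$. $\square$

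### 3.3. The complexity of the shell classes

**Theorem 3.5.** *Let $\rho\in(0,1]$, $\delta\in[0,1]$, $T\ge1$ and $M=R=1$, and let $n$ be sufficiently large. For every randomized method there is a convex $f:\mathbb R^n\to\mathbb R$, with $f^*=0$ and $D^*=1$, that has the following properties.*

*a) It is smooth at every $x\in B(\bar x,4D^*)$ with $d(x)\le\delta$. In particular, $f\in\mathcal F(\delta)$.*

*b) With probability at least $3/4$, the $T$-th query satisfies*
$$f(x_T)-f^*\ge10^{-8}\min\Big\{\delta^{-\rho}\,T^{-\frac{1+3\rho}2},\ T^{-\frac{(1+\rho)(1+3\rho)}{2+4\rho}}\Big\}, \tag{3.4}$$
*where the first entry is $+\infty$ if $\delta=0$.*

*Proof.* Take $f=F/56$, with the frame given by Lemmas 3.1 and 3.4. Part a) follows from Lemma 3.3. Part b) follows from Lemma 3.4 and (3.1), since $56\cdot1024\cdot1056<10^8$. $\square$

**Corollary 3.6.** *Let $\rho\in(0,1]$, $\epsilon\in(0,1]$ and $\delta\in[0,1]$. The complexity of $\mathcal F(\delta)$ is $\Theta(N(\epsilon,\delta))$, with absolute constants. The same holds for $\mathcal G(\delta)$ when $\delta\ge\epsilon^{1/p}$.*

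*Proof.* The upper bound is Theorem 2.4. The minimum in (3.4) equals $\epsilon$ at $T=N(\epsilon,\delta)$, and both powers of $T$ have exponent at most $-1/2$. So for $1\le T\le cN(\epsilon,\delta)$ with $c\le1$, the right side of (3.4) is at least $10^{-8}c^{-1/2}\epsilon$. This exceeds $\epsilon$ when $c<10^{-16}$. $\square$

## 4. Regions that miss part of the sphere

In Section 3 the kinks were confined to the interior of $\mathcal B$, and some acceleration survived. We now place them in one small ball centered on $S$.

**Theorem 4.1.** *Let $\rho\in(0,1]$, $\beta\in[0,1)$, $0<\gamma\le\sqrt{1-\beta^2}$, $T\ge1$ and $M=R=1$, and let $n$ be sufficiently large. For every randomized method there are a convex $f:\mathbb R^n\to\mathbb R$ with a unique minimizer and $D^*=1$, and a point $o\in S$ with $\|o-\bar x\|=\beta$, such that:*

*a) $f$ is smooth at every $x\in\mathbb R^n$ with $\|x-o\|\ge\gamma$;*

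*b) with probability at least $3/4$, $\ f(x_T)-f^*\ge10^{-6}\gamma^{1+2\rho}\,T^{-p/2}$.*

*Proof.* Choose coordinates in which $o=0$ and $\bar x=\beta e_0$. Set
$$r=\frac\gamma6,\qquad b=\frac r{\sqrt T},\qquad\eta=\frac\rho4\Big(\frac b4\Big)^p,\qquad\xi=\frac{\rho br}{128T},$$
$$\hat x=b\sum_{j\le T}e_j,\qquad x^*=\hat x+\sqrt{1-\beta^2-r^2}\;e_{T+1}.$$
Then $\|x^*-\bar x\|=1$ and $\langle\bar x,x^*\rangle=0$, so $0$ lies on the sphere with diameter $[\bar x,x^*]$. Define
$$G(x):=\max\Big\{0,\ \max_{1\le j\le T}\Big(1-\frac j{2T}\Big)\big(b-\langle e_j,x\rangle\big),\ 2(\|x\|-r)\Big\}.$$
This function is convex and $2$-Lipschitz, and $G(\hat x)=0$. It equals $2(\|x\|-r)$ for $\|x\|\ge3r$, and it is at most $4r$ on $B(0,3r)$.

Let $g:=G^p$ and $q(x):=(4\|x-x^*\|)^p-\eta$. Let $F$ be the largest convex function below both $g$ and $q$. For finite convex functions with the same recession function, as is the case for these two superlinear ones,
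$$F(x)=\min\{(1-t)g(x_1)+tq(x_2):\ t\in[0,1],\ (1-t)x_1+tx_2=x\}, \tag{4.1}$$
and the minimum is attained [14, Theorem 5.6 and Corollary 9.8.3]. Since $g\ge0$, we have $\min F=-\eta$, and $x^*$ is the only minimizer.

*Step 1: $F$ has constant $64r^{-\rho}$ at every $x$ with $\|x\|\ge6r$.* Take an optimal triple $(t,x_1,x_2)$ in (4.1).

Suppose that $t\ge r$. By Lemma 3.2, $q$ has constant $64$ everywhere. Replacing $x_2$ by $x_2+y/t$ in (4.1) gives
$$F(x+y)\le F(x)+\langle\nabla q(x_2),y\rangle+64t^{-\rho}\|y\|^p,$$
as required.

Suppose that $t<r$ and $\|x_1\|\ge4r$. The function $g$ equals $2^p\operatorname{dist}(\cdot,B(0,r))^p$ outside $B(0,3r)$. Inside that ball, $g(y)\le(4r)^p\le16\|y-x_1\|^p$. Hence $g$ has constant $32$ at $x_1$. Replacing $x_1$ by $x_1+y/(1-t)$ in (4.1) shows that $F$ has constant $32(1-t)^{-\rho}\le64$ at $x$.

The remaining case, $t<r$ and $\|x_1\|<4r$, cannot occur. This is clear if $t=0$. If $t>0$, optimality in (4.1) gives $\nabla q(x_2)\in\partial g(x_1)$. Since $G(x_1)\le6r$,
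$$4p\,(4\|x_2-x^*\|)^\rho\le2p\,(6r)^\rho.$$
So $\|x_2\|\le1+3r/2\le2$, and $\|x\|<4r+2r$, a contradiction.

*Step 2: $G$ hides the frame.* Let $x\in O_k$. If $\|x\|\ge3r$, then $G(x)=2(\|x\|-r)\ge b/4$, and deleting terms from the inner maximum changes nothing. If $\|x\|<3r$, then $|\langle e_j,x\rangle|\le2\xi\le b/(4T)$ for $j\ge k$. Each term with $j>k$ is then at most the term with $j=k$, and the term with $j=T$ is at least $b/4$. Thus on $O_k$ we have $G\ge b/4$, and $G$ agrees with its truncation to the indices $j\le k$.

*Step 3: $F=g$ on $O_T$.* Let $x\in O_T$ and $\Gamma=G(x)\ge b/4$. Let $\nu$ be the gradient at $x$ of an active piece of $G$. Either $\nu$ is a multiple of some $e_j$ with $j\le T$, or $\nu=2x/\|x\|$ with $\|x\|>r$. In both cases
$$\|\nu\|\le2,\qquad|\langle\nu,e_{T+1}\rangle|\le\frac{4\xi}r\le\frac{\rho\Gamma}8.$$
The affine function $\ell(y):=\Gamma^p+p\Gamma^\rho\langle\nu,y-x\rangle$ supports $g$ at $x$. From $\Gamma+\langle\nu,\hat x-x\rangle\le G(\hat x)=0$ we get $\ell(\hat x)\le-\rho\Gamma^p$. Hence
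$$\ell(x^*)\le-\rho\Gamma^p+\frac{p\rho}8\Gamma^p\le-\frac34\rho\Gamma^p.$$
Apply Young's inequality $p\Gamma^\rho Y\le\rho\Gamma^p+Y^p$ with $Y=4\|y-x^*\|$. For every $y$,
$$\ell(y)\le-\frac34\rho\Gamma^p+\frac12p\Gamma^\rho Y\le Y^p-\frac\rho4\Gamma^p\le q(y).$$
So $\ell$ lies below both $g$ and $q$. Therefore $g(x)=\ell(x)\le F(x)\le g(x)$.

*Conclusion.* Take $f=r^\rho F/128$. Step 1 gives a). By Steps 2 and 3, Lemma 3.1 applies, and on $O_T$
$$f-f^*\ge\frac{r^\rho}{128}\Big(\frac r{4\sqrt T}\Big)^p\ge10^{-6}\gamma^{1+2\rho}T^{-p/2}.$$
This gives b). $\square$

The order in $T$ is optimal. Indeed, $T$ calls of the normalized subgradient method with step length $R/\sqrt T$ find a point whose value is at most the maximum of $f$ on $B(x^*,R/\sqrt T)$ [5, 12]. If $f$ is smooth at $x^*$, the error is thus at most $MR^pT^{-p/2}$.

We can now classify regions. For a closed set $A\subseteq\mathbb R^2$ containing $(1,0)$, let
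$$\Omega_A:=\{x:(\|x-\bar x\|,\|x-x^*\|)\in D^*A\}.$$
This region contains $x^*$ and need not be convex or connected. The region of [3] corresponds to $A=\{(s,t):s\le4\}$, and $S$ corresponds to the arc $A_0=\{(s,t):s,t\ge0,\ s^2+t^2=1\}$.

**Corollary 4.2.** *Consider the class of convex functions with $D^*\le R$ that are smooth at every point of $\Omega_A$.*

*a) If $A_0\subseteq A$, its complexity is $\mathcal O\big(\epsilon^{-\frac2{1+\rho}\cdot\frac{1+2\rho}{1+3\rho}}\big)$. This order is exact when $A=A_0$.*

*b) Otherwise its complexity is $\Theta\big(\epsilon^{-\frac2{1+\rho}}\big)$, with a lower constant that depends on $A$.*

*Proof.* Part a) follows from Corollary 3.6 with $\delta=0$. In b), $A$ omits a point $(\beta,\sqrt{1-\beta^2})$ with $\beta<1$. Since $A$ is closed, it omits a square of half-side $\gamma$ about this point, for some $0<\gamma\le\sqrt{1-\beta^2}$. The ball $B(o,\gamma)$ of Theorem 4.1 is then disjoint from $\Omega_A$, which gives the lower bound. The normalized subgradient method gives the upper bound. $\square$

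## 5. Concluding remarks

The ball $B(\bar x,4D^*)$ in the assumption of [3] can be replaced by an inner shell of $S$ of any fixed relative width without changing the order of complexity. For $\rho=1$, the results are as follows.

| Assumption on the convex function $f$ | Complexity |
|---|---|
| Smooth on $S_\delta$, with $\sqrt\epsilon\le\delta\le1$ | $\Theta((\delta\epsilon)^{-1/2})$ |
| Smooth at every point of $S_\delta$, with $0\le\delta\le\sqrt\epsilon$ | $\Theta(\epsilon^{-3/4})$ |
| Smooth at every point outside one ball of fixed relative radius, centered on $S$ and avoiding $x^*$ | $\Theta(\epsilon^{-1})$ |

Three questions are not settled here. For $\mathcal G(\delta)$ with $\delta<\epsilon^{1/p}$, we have the lower bound (1.4) but no matching method. The dependence on $\gamma$ in Theorem 4.1 is not claimed to be optimal. Finally, unlike the methods of [3], ours needs $R$ and $\delta$, and we do not know whether the logarithm in Corollary 2.5 is necessary.
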